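# How many minimal boolean patterns can a dataset have? Theory and application in sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many minimal Boolean patterns in disjunctive normal form (DNF) a categorical dataset can have. Consider $n$ transactions over $d$ attributes, each with a fixed number $q$ of values, and let $n,d\to\infty$. We determine the logarithm of the maximum up to a factor $1+o(1)$ in two ranges. For $n=o(d)$ it is $\frac14n^2\log(d/n)$. For $d=o(n)$ and $n=o(q^d)$ it is $nd$ times an explicit function of $(\log n)/d$, which has four phases. For the complete table, $n=q^d$, we determine it within a factor of two. When $q=2$, this last case amounts to the classical problem of the maximum number of irredundant DNFs of a Boolean function. We narrow its constant from the interval $[0.042,0.585]$ to $[0.096,0.172]$.

**Keywords** Frequent pattern mining · Minimal generators · Minimal boolean expressions · Irredundant DNF · Pattern sampling

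## 1 Introduction

Whether a class of patterns should be listed or sampled depends on its size. Li and Zaki (2016) study minimal DNF expressions, or *minDNFs*, from which no item or clause can be removed without changing the set of satisfying transactions. They argue for sampling because $n$ transactions may have $2^n-1$ different tidsets, each with its own minDNF. This counts tidsets, however, and one tidset can have many minimal descriptions.

Consider the dataset in Table 1. The clause $\bar A\bar CE$ describes transaction 1. If we remove any one of its items, it also admits transaction 3, 4 or 5. The same holds when $\bar A$ is replaced by $\bar B$, or $\bar C$ by $\bar D$. Transaction 2 likewise has four such clauses, using $F$ in place of $E$. The choices are independent, so the tidset $\{1,2\}$ alone has at least 16 minDNFs.

**Table 1** Three transactions serve as witnesses for the other two

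| Tid | A | B | C | D | E | F |
|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 1 | 0 |
| 2 | 0 | 0 | 0 | 0 | 0 | 1 |
| 3 | 1 | 1 | 0 | 0 | 1 | 1 |
| 4 | 0 | 0 | 1 | 1 | 1 | 1 |
| 5 | 0 | 0 | 0 | 0 | 0 | 0 |

We ask how far this multiplication can go. Additional transactions allow more clauses, but they also leave less room for each clause. Let $F_q(n,d)$ be the largest number of minDNFs of a dataset with at most $n$ transactions over $d$ attributes with $q$ values each. For fixed $q$ and $n,d\to\infty$, our contributions are as follows.

(a) If $d=o(n)$ and $n=o(q^d)$, then $\log F_q(n,d)\sim\varphi_q(\alpha)\,nd$, where $\alpha=(\log_q n)/d$ and $\varphi_q$ is given in Eq. (1) (Theorem 2). For binary attributes with negation, $\varphi_2$ equals $1$ up to $\alpha=1/2$ and then falls through three further phases to $1/2$. Without negation, the rate is $1-\alpha$.

(b) If $n=o(d)$, then $\log F_q(n,d)\sim\frac14n^2\log(d/n)$ (Theorem 3).

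(c) If $n/q^d$ tends to a positive limit, the formula in (a) fails. For the complete table we give bounds that differ by a factor of less than two (Theorem 4). They improve both sides of the known estimates for irredundant DNFs.

(d) We deduce that a uniformly random minDNF is long, both on extremal datasets in range (a) and on the full binary truth table (Corollary 3).

We do not determine the leading constant when $n$ has order exactly $d$ or $q^d$.

### 1.1 Preliminaries

*Dataset:* Fix $q\ge2$ and let $Q=\{0,\dots,q-1\}$. A dataset is a set $\mathcal D\subseteq Q^d$ of transactions. Repeated transactions do not affect minimality, so we omit them. An *item* is a condition $z_i=c$. For $q=2$, the two items of an attribute are a literal and its negation. For $q>2$ we do not add negated items.

*Boolean expressions:* A *clause* is an AND of items on distinct attributes, and we identify it with the set of points of $Q^d$ that satisfy it. Its *length* is its number of items, and the other attributes are *free*. For a point $x$ and a set $A$ of attributes, $x^A$ denotes the clause containing $x$ whose free attributes are $A$. A DNF $Z$ is a nonempty set of clauses. Its *tidset* $T(Z)$ is the set of transactions that satisfy some clause.

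*Minimal expressions:* By Theorem 1 of Li and Zaki (2016), $Z$ is a minDNF exactly when:

(i) each clause has a *private* transaction, which satisfies it and no other clause;

(ii) deleting any item from any clause changes $T(Z)$.

Let $M(\mathcal D)$ be the number of minDNFs, so that $F_q(n,d)=\max_{|\mathcal D|\le n}M(\mathcal D)$. We regard a clause without items as true, whereas Li and Zaki discard it. This matters only when $T(Z)=\mathcal D$. It changes $M(\mathcal D)$ by at most $(qd+1)^n$, which affects none of our results.

*Isolating clauses:* A clause $C$ *isolates* $x$ in $P\subseteq Q^d$ if $C\cap P=\{x\}$. Let $a_P(x)\ge1$ be the number of such clauses, and put
$$S(P)=\sum_{x\in P}\log a_P(x).$$

*The rate function:* Logarithms are to base 2, and $H$ is the binary entropy function. Put
$$h(\theta)=\frac{H(\theta)+(1-\theta)\log(q-1)}{\log q},\qquad \alpha_1=\frac q{q+1},\qquad \alpha_2=h\Big(\frac2{q+1}\Big),$$
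and define
$$\varphi_q(\alpha)=\begin{cases}1&0\le\alpha\le\frac12,\\ H(\alpha)&\frac12\le\alpha\le\alpha_1,\\ \log(q+1)-\alpha\log q&\alpha_1\le\alpha\le\alpha_2,\\ \theta\in\big[\frac1q,\frac2{q+1}\big]\text{ with }h(\theta)=\alpha&\alpha_2\le\alpha\le1.\end{cases}\tag{1}$$
This function is continuous and nonincreasing, with $\varphi_q(1)=1/q$. For $q=2$ the phases change at $1/2$, $2/3$ and $0.918\ldots$

## 2 Related work

Minimal generators of itemsets were introduced by Bastide et al. (2000). Minimal DNF patterns were mined by Shima et al. (2004) and Zhao et al. (2006), and sampled by Li and Zaki (2016). We know of no earlier determination of their maximum number in terms of $n$ and $d$. Two elementary bounds follow from the facts that a transaction satisfies $2^d$ clauses and that there are $(q+1)^d$ clauses in all. They give the first and third expressions in Eq. (1) as upper bounds.

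When $\mathcal D=\{0,1\}^d$, the minDNFs with a given tidset are the irredundant, or dead-end, DNFs of a Boolean function. Their maximum number $\tau(d)$ was studied by Yablonskii, Zhuravlev, Vasil'ev and others; see Sapozhenko and Chukhrov (1989). The best estimates known to us are
$$1.355\cdot2^{-5}-o(1)\le\frac{\log\tau(d)}{d\,2^d}\le\log\tfrac32+o(1).$$
The lower bound is due to Chukhrov (2011), and the upper bound counts sets of at most $2^d$ clauses. Sapozhenko (1980) treats almost all partial functions, whereas we treat the worst case.

Meshulam (1992) and Ellis (2011) bound the *size* of an irredundant family of subcubes of one dimension. Our Lemma 3 is a weighted form of Meshulam's bound, and Lemma 9 adapts Ellis's construction from random Hamming balls. To count expressions we must also control the number of choices for each clause, and enforce condition (ii).

The quantity $a_P(x)$ counts the teaching sets of $x$ in the sense of Goldman and Kearns (1995). The random sets in Lemma 8 are the random codes used for the erasure channel (Elias 1955). The induction on dimension in Theorem 1 is a standard method for product spaces (Talagrand 1995).

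## 3 Counting isolating AND-clauses

We begin with single clauses, since they control the number of expressions from above.

**Lemma 1** *For any set $K$ of positive integers, the number of minDNFs of $\mathcal D$ whose number of clauses lies in $K$ is at most*
$$2^{|\mathcal D|}\max\{2^{S(P)}:P\subseteq\mathcal D,\ |P|\in K\}.$$

*Proof* Choose a private transaction for each clause, and let $P$ be the set chosen. Each clause isolates its transaction in $P$. So at most $\prod_{x\in P}a_P(x)$ expressions give rise to $P$. □

### 3.1 A moment inequality

For $\beta>0$, define
$$W(\beta)=\begin{cases}q-1+2^\beta&\beta\le1,\\ (1+q^{1/\beta})^\beta&\beta\ge1.\end{cases}$$

**Theorem 1** *For every $P\subseteq Q^d$ and $\beta>0$, we have $\sum_{x\in P}a_P(x)^\beta\le W(\beta)^d$.*

*Proof* Suppose first that $\beta\ge1$. Let $a_\ell(x)$ count the isolating clauses of length $\ell$. Then $a_\ell(x)\le\binom d\ell$. A clause isolates at most one point, so $\sum_xa_\ell(x)\le\binom d\ell q^\ell$. Hence $\|a_\ell\|_\beta\le\binom d\ell q^{\ell/\beta}$, and the triangle inequality gives $\|a_P\|_\beta\le(1+q^{1/\beta})^d$.

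For $\beta\le1$ we use induction on $d$, the case $d=0$ being trivial. Let $P_c=\{y:(y,c)\in P\}$ and $P_*=\bigcup_cP_c$. Separating clauses according to whether the last attribute is free, we get
$$a_P(y,c)=\begin{cases}a_{P_c}(y)+a_{P_*}(y)&\text{if }y\text{ lies in no other }P_{c'},\\ a_{P_c}(y)&\text{otherwise.}\end{cases}$$
Since $P_c\subseteq P_*$, we have $a_{P_*}(y)\le a_{P_c}(y)$. For $0\le v\le u$, concavity gives
$$(u+v)^\beta-u^\beta\le(2v)^\beta-v^\beta=(2^\beta-1)v^\beta.$$
For each $y$, the first case occurs for at most one $c$. Therefore
$$\sum_{x\in P}a_P(x)^\beta\le\sum_{c\in Q}\sum_{y\in P_c}a_{P_c}(y)^\beta+(2^\beta-1)\sum_{y\in P_*}a_{P_*}(y)^\beta\le W(\beta)^d.\qquad\square$$

**Lemma 2** *Let $d\to\infty$, $|P|\le n\le q^d$ and $\alpha=(\log_qn)/d$. Then $S(P)\le(\varphi_q(\alpha)+o(1))\,nd$.*

*Proof* Passing to a subsequence, assume that $\alpha\to\alpha_0$. Put $k=|P|$ and fix $\beta$. We have $W(\beta)^d\ge q^d\ge n$ and $k\log(n/k)\le n$. By Jensen's inequality and Theorem 1,
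$$S(P)\le\frac k\beta\log\frac{W(\beta)^d}k\le\frac n\beta\Big(\log\frac{W(\beta)^d}n+1\Big).$$
Thus $\limsup S(P)/(nd)\le\psi(\beta)$, where $\psi(\beta)=(\log W(\beta)-\alpha_0\log q)/\beta$. It remains to choose $\beta$.

1. If $\alpha_0\le1/2$, let $\beta\to\infty$. Then $\psi(\beta)\to1$.
2. If $1/2<\alpha_0\le\alpha_1$, take $q^{1/\beta}=\alpha_0/(1-\alpha_0)$. Then $\beta\ge1$ and $\psi(\beta)=H(\alpha_0)$.
3. If $\alpha_1\le\alpha_0\le\alpha_2$, take $\beta=1$.
4. If $\alpha_0=h(\theta)$ with $1/q<\theta\le2/(q+1)$, take $2^\beta=(q-1)\theta/(1-\theta)$. Then $\beta\le1$ and $\log W(\beta)=h(\theta)\log q+\beta\theta$, so $\psi(\beta)=\theta$.
5. If $\alpha_0=1$, let $\beta\to0$. Then $\psi(\beta)\to1/q$. □

### 3.2 Dense sets

Lemma 2 can be improved when $P$ has positive density. Let $f_j(x)$ be the fraction of $j$-sets $A$ of attributes for which $x^A$ isolates $x$ in $P$.

**Lemma 3** *For every $P\subseteq Q^d$,*
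$$\sum_{x\in P}\Big(1+(q-1)\sum_{j=1}^dq^{j-1}f_j(x)\Big)\le q^d.$$

*Proof* Order the attributes at random, and let $A_j$ consist of the first $j$. Let $J(x)$ be the largest $j$ for which $x^{A_j}$ isolates $x$. Any two of the clauses $x^{A_{J(x)}}$ are nested or disjoint. They cannot be nested, because each contains only its own point of $P$. So $\sum_xq^{J(x)}\le q^d$. Now take expectations, using $\Pr(J(x)\ge j)=f_j(x)$. □

**Lemma 4** *If $d\to\infty$ and $|P|/q^d\to s$, then*
$$\limsup\frac{S(P)}{dq^d}\le\frac{s(1-s)}{q-s}.$$

*Proof* Put $\rho(x)=(\log a_P(x))/d\in[0,1]$. We first show that, for fixed $j\ge1$ and uniformly in $x$,
$$f_j(x)\ge\rho(x)^j-o(1).\tag{2}$$
This is trivial if $a=a_P(x)\le2^{\sqrt d}$. Otherwise let $y=\lfloor\log a\rfloor-1$.

The sets $A$ for which $x^A$ isolates $x$ form a family closed under subsets. We use the Kruskal–Katona theorem (Kruskal 1963; Katona 1968) in the following form. If such a family has at least $\binom yi$ sets of size $i$, where $j\le i\le y$, then it has at least $\binom yj$ sets of size $j$. The same conclusion is immediate if it has a set of size greater than $y$.

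So if our family had fewer than $\binom yj$ sets of size $j$, we would get $a\le(d+1)^j+2^y<a$ for large $d$. Hence $f_j(x)\ge\binom yj/\binom dj$, which gives Eq. (2).

The lemma is trivial for $s=0$. Otherwise pass to a subsequence on which the mean of $\rho(x)$ over $P$ tends to some $\rho$. Lemma 3, Eq. (2) and convexity give, for every fixed $J$,
$$s\Big(1+(q-1)\sum_{j=1}^Jq^{j-1}\rho^j\Big)\le1.$$
Letting $J\to\infty$ shows that $q\rho<1$ and $s(1-\rho)\le1-q\rho$. Thus $\rho\le(1-s)/(q-s)$. Since $S(P)/(dq^d)\to s\rho$, the lemma follows. □

## 4 Counting minimal boolean expressions

The upper bounds above ignore condition (ii). For lower bounds we need transactions that witness the necessity of every item. These witnesses must be few, and they must not satisfy the clauses themselves.

### 4.1 Frames

**Definition 1** A *frame of weight $w$* is a pair $(G,N)$ of disjoint nonempty subsets of $Q^d$ with the following property. Each $x\in G$ is isolated in $G\cup N$ by at least $w$ clauses that meet $N$ as soon as any one of their items is deleted.

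Replacing $G$ by a nonempty subset gives another frame of weight $w$.

**Lemma 5**

(a) *If $(G,N)$ is a frame of weight $w$ and $\mathcal D\supseteq G\cup N$, then $M(\mathcal D)\ge w^{|G|}$.*

(b) *Let $(G_i,N_i)$, $i=1,\dots,t$, be frames of weights $w_i$ on disjoint sets of attributes. Then*
$$G=\prod_iG_i,\qquad N=\bigcup_iG_1\times\dots\times N_i\times\dots\times G_t$$
*form a frame of weight $\prod_iw_i$.*

(c) *Let $L_r$ be the set of vectors in $\{0,1\}^u$ with $r$ ones, where $1\le r\le u$. If $(G,N)$ is a frame of weight $w$, then so is*
$$\big(G\times L_r,\ (N\times\{1^u\})\cup(G\times L_{r-1})\big).$$

*Proof* (a) Choose one of the clauses of Definition 1 for each $x\in G$. Then $x$ is private to its clause. The tidset avoids $N$, but meets $N$ after any item is deleted. So we have a minDNF, and different choices give different expressions.

(b) For $x=(x_1,\dots,x_t)$, take the AND of one clause for each $x_i$. It isolates $x$ in $G\cup N$. After an item in block $i$ is deleted, it contains a point obtained from $x$ by replacing $x_i$ with a member of $N_i$.

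(c) For $(x,v)$, extend a clause for $x$ by the items $z_i=1$ for which $v_i=1$. The result isolates $(x,v)$ among all the listed points. Deleting an old item admits a point of $N\times\{1^u\}$. Deleting a new item admits a point of $\{x\}\times L_{r-1}$. □

Part (c) lets many transactions share the same witnesses, as in Table 1. The next lemma supplies witnesses for any large system of isolating clauses of equal length.

**Lemma 6** *Fix $c>0$ and let $d\to\infty$. Suppose that each point of a nonempty set $P\subseteq Q^d$ is isolated in $P$ by at least $w\ge2^{cd}$ clauses of length $\ell$. Then there is a frame $(G,N)$ of weight $w2^{-o(d)}$ with*
$$G\subseteq P,\qquad|G|=(1-o(1))|P|,\qquad|N|\le dq^\ell.$$

*Proof* Put $k=d-\ell$. Since $\binom dk\ge2^{cd}$, both $k$ and $\ell$ exceed $\sqrt d$ for large $d$. Given a $k$-set $A$, at most $(d+1)^{2\sqrt d}$ $k$-sets $A'$ satisfy $|A\setminus A'|<\sqrt d$. For each $x$ we can therefore select greedily
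$$w'=\lceil w(d+1)^{-2\sqrt d}\rceil$$
of its clauses, any two of which share at most $k-\sqrt d$ free attributes.

Put each point of $Q^d$ in $N$ independently with probability $\pi=2q^{-k}\ln d$. Write $C_i$ for a selected clause $C$ with its $i$th item deleted. Call $C$ *good* if $N$ misses $C$ and meets every $C_i\setminus C$. These $\ell+1$ sets are disjoint. The first has $q^k$ points, and the others have at least as many. So each selected clause is good with the same probability
$$\gamma\ge(1-\pi)^{q^k}(1-d^{-2})^\ell\ge\tfrac12d^{-2}.$$

Whether $C$ is good depends only on the points of $U(C)=\bigcup_iC_i$. For two different selected clauses $C,C'$ of the same point,
$$|U(C)\cap U(C')|\le d^2q^{k-\sqrt d+2}.$$
So $N$ meets this intersection with probability at most $\delta=2d^2q^{2-\sqrt d}\ln d$. Conditional on $N$ missing it, the two events are independent. Hence both clauses are good with probability at most
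$$\delta+\gamma^2/(1-\delta)\le\gamma^2+3\delta.$$

By Chebyshev's inequality, a given point has fewer than $\gamma w'/2$ good clauses with probability at most $4/(\gamma w')+12\delta/\gamma^2=o(1)$. Let $G$ consist of the points of $P$ with at least $\gamma w'/2$ good clauses. These points lie outside $N$. The expected sizes of $P\setminus G$ and $N$ are $o(|P|)$ and $2q^\ell\ln d$. By Markov's inequality, some outcome has all the stated properties. □

The frame in Lemma 6 may have far more witnesses than other points. We now show that this cost disappears when a fixed frame is used as a building block.

**Lemma 7** *Fix $\varepsilon>0$ and a frame $(G,N)$ of weight $w\ge1$ on $b$ attributes, with $|G|\ge2$. If $d\to\infty$, $d=o(n)$ and $n\le|G|^{(1-\varepsilon)d/b}$, then*
$$\log F_q(n,d)\ge(1-o(1))\,\frac{\log w}b\,nd.$$

*Proof* Put $u=\lceil d^{3/4}\rceil$ and $t=\lfloor(d-u)/b\rfloor$. Let $s\ge0$ be the least integer for which $g=|G|^s$ satisfies $g\binom u2\ge n$. For large $d$ we have $s\le t$.

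Fix $x_0\in G$. Apply Lemma 5(b) to $s$ copies of $(G,N)$ and $t-s$ copies of $(\{x_0\},N)$, and then apply Lemma 5(c) with $r=2$. Set any unused attributes to zero. We obtain a frame $(G',N')$ of weight $w^t$ with
$$|G'|=g\binom u2\ge n,\qquad|N'|\le(tq^b+u)g=O(dg).$$
If $s=0$, then $dg=d=o(n)$. Otherwise $g<|G|n/\binom u2$, so $dg=O(n/\sqrt d)$. In both cases $|N'|=o(n)$. Keep $N'$ and $n-|N'|$ points of $G'$, and apply Lemma 5(a). □

### 4.2 Many transactions

Call $(\alpha,f)$ *attainable* if, for every $\varepsilon>0$, there is a frame $(G,N)$ on some number $b$ of attributes with $|G|\ge q^{(\alpha-\varepsilon)b}$ and weight at least $2^{(f-\varepsilon)b}$. By Lemma 5(b), convex combinations of attainable pairs are attainable.

**Lemma 8** *The pair $(\alpha,\varphi_q(\alpha))$ is attainable for every $\alpha\in[1/2,1]$.*

*Proof* Let $b\to\infty$. There are three cases.

(a) Suppose $1/2\le\alpha\le\alpha_1$. Put $\ell=\lfloor\alpha b\rfloor$, and draw $q^\ell$ independent uniform points of $Q^b$. A given $\ell$-set of attributes distinguishes a given draw from all the others with probability
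$$(1-q^{-\ell})^{q^\ell-1}>1/3.$$
So in some outcome, at least a sixth of the draws are each isolated by at least $\frac16\binom b\ell$ clauses of length $\ell$. These draws are distinct points. Lemma 6 applied to them shows that $(\alpha,H(\alpha))$ is attainable.

(b) Suppose $\alpha=h(\theta)$ with $1/q\le\theta\le2/(q+1)$. Let $P$ consist of the points with exactly $r=\lfloor\theta b\rfloor$ zeros, so that $|P|=q^{(\alpha-o(1))b}$. For $x\in P$, free any $\lfloor r/2\rfloor$ attributes on which $x$ is zero. Every other point of the resulting clause has fewer than $r$ zeros. Thus $x$ has $2^{(\theta-o(1))b}$ isolating clauses of a common length, and Lemma 6 applies.

(c) On $[\alpha_1,\alpha_2]$ the function $\varphi_q$ is linear, and both endpoints are attainable by (a) and (b). □

Fixed building blocks cannot reach $\alpha=1$. For that case we use a set of positive density.

**Lemma 9** *Fix $0<\rho<1/q$ and $\lambda>0$, and put $\kappa=(q-1)\rho/(1-q\rho)$. As $d\to\infty$, there is a frame $(G,N)$ in $Q^d$ of weight $2^{(\rho-o(1))d}$ with*
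$$|G|\ge\big(e^{-\lambda\kappa}(1-e^{-\lambda})-o(1)\big)q^d,\qquad|N|\le q^{(1-\rho/2+o(1))d}.$$

*Proof* Put $r=\lfloor\rho d\rfloor$. Exactly $s_j=\binom dj(q-1)^{d-j}$ points agree with a given point on precisely $j$ attributes. The ratio $s_{j-1}/s_j=j(q-1)/(d-j+1)$ increases with $j$. For $j=r-O(1)$ it tends to $(q-1)\rho/(1-\rho)<1$. Summing the geometric series gives $\sum_{j<r}s_j/s_r\to\kappa$.

Make each point a *centre* independently with probability $\lambda/s_r$. Let $P$ consist of the points whose least number of agreements with a centre is exactly $r$. Each point belongs to $P$ with probability $e^{-\lambda\kappa}(1-e^{-\lambda})+o(1)$. Fix an outcome in which $|P|$ is at least its mean.

Let $x\in P$ agree with a centre $c$ on a set $I$ of exactly $r$ attributes. For $A\subseteq I$, every other point of $x^A$ agrees with $c$ on fewer than $r$ attributes, so it is not in $P$. Taking $|A|=\lfloor r/2\rfloor$ gives $2^{(\rho-o(1))d}$ isolating clauses of length $d-\lfloor r/2\rfloor$. Now apply Lemma 6. □

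**Theorem 2** *Fix $q\ge2$ and let $d\to\infty$. If $d=o(n)$ and $n=o(q^d)$, then*
$$\log F_q(n,d)=(\varphi_q(\alpha)+o(1))\,nd,\qquad\alpha=\frac{\log_qn}d.$$

*Proof* The upper bound follows from Lemmas 1 and 2. For the lower bound, pass to a subsequence on which $\alpha\to\alpha_0$.

Suppose $\alpha_0<1$. Choose $\alpha'$ slightly larger than $\max(\alpha_0,1/2)$. By Lemma 8 and the continuity of $\varphi_q$, there is a fixed frame with $(\log_q|G|)/b>\alpha_0$ and with $(\log w)/b$ as close to $\varphi_q(\alpha_0)$ as we wish. Lemma 7 gives the bound.

Suppose $\alpha_0=1$. Use Lemma 9 with $\lambda=1$ and any fixed $\rho<1/q$. Since $n=o(q^d)$, we have $|G|\ge n$ for large $d$. Since $n=q^{(1-o(1))d}$, we have $|N|=o(n)$. Keep $N$ and $n-|N|$ points of $G$. Lemma 5(a) gives $\log F_q(n,d)\ge(\rho-o(1))nd$. Finally, let $\rho\to1/q$. □

All expressions constructed in this proof have support $n-o(n)$. So Theorem 2 also holds for frequent minDNFs, with any minimum support up to $(1-\varepsilon)n$ for fixed $\varepsilon>0$.

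The same tools measure the effect of negation. Let $F_+(n,d)$ be the maximum for binary attributes when only the items $z_i=1$ are allowed.

**Corollary 1** *If $d\to\infty$, $d=o(n)$ and $n\le2^d$, then $\log F_+(n,d)=(1-\alpha+o(1))\,nd$, where $\alpha=(\log n)/d$.*

*Proof* There are now only $2^d$ clauses, so $\sum_xa_P(x)\le2^d$. As in Lemma 2, this gives $S(P)\le n(d-\log n+1)$, and Lemma 1 gives the upper bound.

For the lower bound, take $b=2r$ attributes. The pairs $(\{1^b\},L_{r-1})$ and $(L_r,L_{r-1})$ are frames of weights $\binom br$ and $1$, using only positive items. Their products attain $(\alpha,1-\alpha)$ for every $\alpha\in[0,1]$. The proof of Lemma 7 adds only positive items. We conclude as in Theorem 2 if $\alpha_0<1$, and the bound is trivial if $\alpha_0=1$. □

### 4.3 Few transactions

**Theorem 3** *Fix $q\ge2$. If $n\to\infty$ and $n=o(d)$, then*
$$\log F_q(n,d)=\big(\tfrac14+o(1)\big)\,n^2\log(d/n).$$

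*Proof* Consider a minDNF with $k$ clauses. At most $m=n-k$ transactions lie outside its tidset. By (ii), for each item of a clause, one of these transactions fails that item and no other item of the clause. So every clause has length at most $m$.

Given its private transaction, a clause is determined by its attributes. There are thus at most $(ed/m)^m$ choices for it, or one choice if $m=0$. Summing over the sets of private transactions gives
$$\log F_q(n,d)\le n+\max_{1\le m<n}(n-m)\,m\Big(\log\frac dn+\log\frac{en}m\Big)\le\frac{n^2}4\log\frac dn+O(n^2).$$

For the lower bound, put $k=\lfloor n/2\rfloor$, $m=n-k-1$ and $s=\lfloor(d-k)/m\rfloor$. Take $m$ blocks of $s$ attributes. Let $G$ contain only the zero vector, and let $N$ consist of the indicator vectors of the blocks. Choosing one item $z_i=0$ from each block shows that $(G,N)$ is a frame of weight $s^m$.

Apply Lemma 5(c) with $u=k$ and $r=1$, and set any unused attributes to zero. The resulting dataset has $k+m+1=n$ transactions and at least $s^{mk}$ minDNFs. □

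### 4.4 Complete tables

**Theorem 4** *Fix $q\ge2$ and let $d\to\infty$.*

(a) *The complete table satisfies*
$$\frac2{3\sqrt3\,(3q-2)}-o(1)\le\frac{\log M(Q^d)}{dq^d}\le\big(\sqrt q-\sqrt{q-1}\big)^2+o(1).$$
*The two constants differ by a factor of less than two.*

(b) *If $n/q^d\to p\in(0,1]$, then $\limsup\log F_q(n,d)/(nd)<\varphi_q(1)$. Thus Theorem 2 does not extend to this range.*

*Proof* If $n/q^d\to p$, Lemmas 1 and 4 give
$$\limsup\frac{\log F_q(n,d)}{dq^d}\le\max_{0\le s\le p}\frac{s(1-s)}{q-s}.$$
The maximum is less than $p/q$, which proves (b). For $p=1$, write $v=q-s$. The function being maximized is
$$2q-1-v-\frac{q(q-1)}v\le2q-1-2\sqrt{q(q-1)},$$
which gives the upper bound in (a).

For the lower bound, use Lemma 9 with $\rho=1/(3q-2)$ and $\lambda=\ln3$. Then $\kappa=1/2$ and $|G|\ge(2/(3\sqrt3)-o(1))q^d$, and Lemma 5(a) applies.

Finally, $\sqrt{q(q-1)}\ge q-\frac56$ for $q\ge2$. So the upper constant is at most $3/(4(3q-2))$, and the ratio of the two constants is at most $9\sqrt3/8<2$. □

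**Corollary 2** *The maximum number $\tau(d)$ of irredundant DNFs of a Boolean function of $d$ variables satisfies*
$$\frac1{6\sqrt3}-o(1)\le\frac{\log\tau(d)}{d\,2^d}\le3-2\sqrt2+o(1).$$

*Proof* There are $2^{2^d}$ tidsets, so $2^{-2^d}M(\{0,1\}^d)\le\tau(d)\le M(\{0,1\}^d)$. Apply Theorem 4(a). □

The constants are $0.0962\ldots$ and $0.1715\ldots$ Their ratio is below $1.79$, compared with about $13.8$ for the bounds quoted in Sect. 2.

## 5 Application to sampling

Minimal patterns are sampled in the hope that they are simple. Our counts show that uniform sampling can defeat this purpose.

**Corollary 3** *Let $Z$ be a uniformly random minDNF of $\mathcal D$, and let $d\to\infty$. Each of the following holds with probability $1-o(1)$.*

(a) *Under the hypotheses of Theorem 2, if $|\mathcal D|\le n$ and $\log M(\mathcal D)=(\varphi_q(\alpha)+o(1))nd$, then $Z$ has $(1-o(1))n$ clauses.*

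(b) *If $\mathcal D=\{0,1\}^d$, then $Z$ has between $0.21\cdot2^d$ and $0.88\cdot2^d$ clauses.*

*Proof* (a) Fix $\varepsilon>0$. By Lemmas 1 and 2, at most $2^{(1-\varepsilon)(\varphi_q(\alpha)+o(1))nd}$ minDNFs have at most $(1-\varepsilon)n$ clauses. Since $\varphi_q\ge1/q$, this is $o(M(\mathcal D))$.

(b) For $s\in[0,0.21]\cup[0.88,1]$ we have $s(1-s)/(2-s)<0.095$. By Lemmas 1 and 4, at most $2^{0.095\,d2^d}$ minDNFs lie outside the stated range when $d$ is large. By Theorem 4, there are at least $2^{0.096\,d2^d}$ minDNFs in all. □

Both conclusions remain true for any distribution in which the ratio of the largest probability to the smallest is bounded. This is the notion of near-uniformity used by Li and Zaki (2016).

A cruder count shows the effect on a real dataset. The UCI dataset *car* is a complete table of 1728 transactions, with three attributes of four values and three attributes of three values. Every nonempty set of transactions has a minDNF, so there are at least $2^{1728}-1$ minDNFs. There are only $5^3\cdot4^3=8000$ clauses, and hence fewer than $8001^{100}<2^{1297}$ expressions with at most 100 clauses. A near-uniform sample therefore almost always has more than 100 clauses.

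Li and Zaki (2016, Table 12) report an average of 4.4 clauses on this dataset at minimum support one. Those runs cannot have been close to uniform. Their measured classification accuracies are unaffected, but the features behind them came from a distribution that strongly favors short expressions.

## 6 Conclusions

For a fixed number of values per attribute, we determined the asymptotic logarithm of the maximum number of minimal DNF patterns when $n=o(d)$, and when $d=o(n)$ and $n=o(q^d)$. In the second range the answer is governed by a moment inequality for isolating clauses. The requirement that every item be necessary has no effect on the leading term there, because a vanishing fraction of the transactions can serve as witnesses for all clauses.

The leading constant remains open when $n=\Theta(d)$ and when $n=\Theta(q^d)$. For the Boolean truth table we have confined it to $[0.096,0.172]$, but we have not shown that a limit exists. For pattern mining, the results suggest that a sampler of minimal expressions should control their length explicitly, since minimality alone does not keep them short.
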